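\documentclass[10pt,journal,onecolumn,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nocompress]{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of the Regret Bound for Context-Aware Worker Selection in Budget-Limited Crowdsensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A crowdsensing platform with a small budget and a large crowd cannot learn the ability of every worker separately. The \textit{Context-Aware Worker Selection} (CAWS) algorithm of Li, Zhao, Yu, Cheng and Lv pools workers with similar contexts. Its authors bound the regret by an explicit gap-dependent expression of order $B^{M/(\alpha+M)}\ln B$, where $B$ is the budget, $M$ is the context dimension and $\alpha$ is the H\"older exponent. We give a short, self-contained proof of this bound, for the same algorithm and with no loss in any constant. We express revenue as an integral over density thresholds. For each threshold, we look only at the payments made after the last iteration whose plan fully uses all workers above the threshold. Apart from one lemma, the argument is deterministic. It requires neither an estimate of the expected stopping time nor conditioning on that time, and it also yields a gap-free bound.
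\end{abstract}

\begin{IEEEkeywords}
Budgeted bandits, regret analysis, bounded knapsack, crowdsensing
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction} \label{sec:intro}
In crowdsensing, a requester pays workers for data whose quality is unknown beforehand. The crowd may be too large for the requester to try everyone, and each worker can supply only a limited number of samples. Li et al.~\cite{Li} designed the CAWS algorithm for this situation. It groups the workers by context and keeps one upper confidence bound (UCB) per group. In every iteration it plans greedily how to spend the rest of the budget, and then executes one random unit of the plan.

The main theorem of \cite{Li} bounds the regret of CAWS. Its proof, the only one we know of, follows the analysis of the KUBE algorithm~\cite{KUBE} and uses two auxiliary theorems and six lemmas. It splits the regret into three parts, compares two knapsack instances by an exchange argument, counts wrong selections conditionally on the number $T$ of iterations, and bounds $\mathbb E[T]$ from below. Much of this work arises from counting selections, whose total is random, although the quantity fixed in advance is the budget. This suggests a question: \textit{can the regret be read off directly from the way the budget is spent on a single run?}

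We show that it can. Our contributions are the following.
\begin{itemize}
\item We prove a deterministic inequality that bounds how much CAWS underspends on an arbitrary set of workers. Its proof takes one paragraph and handles the costs and the capacities together.
\item From this inequality and one probabilistic lemma, we derive Theorem~1 of \cite{Li} in full. The leading constant improves from $8$ to $27/4$.
\item We account for the fact that the samples of a group come from adaptively chosen workers with different means. The same step gives a bound that involves no gap.
\end{itemize}

Sec.~\ref{sec:sys} and Sec.~\ref{sec:algo} recall the model and the algorithm. Sec.~\ref{sec:analysis} states and proves the theorem. Sec.~\ref{sec:relwork} credits the earlier ideas we use, and Sec.~\ref{sec:conclusion} concludes. The algorithm is unchanged, so we refer to \cite{Li} for experiments.

\section{System Model and Problem Description} \label{sec:sys}
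\subsection{System Model}
There is a finite set $\mathcal N$ of workers and a budget $B$. Worker $i$ has a known cost $c_i>0$, a known integer capacity $\tau_i\ge1$ and a known context $\phi_i\in[0,1]^M$. Each selection of $i$ costs $c_i$ and returns a fresh independent reward in $[0,1]$, whose unknown mean $\mu_i$ is the \textit{ability} of $i$. The \textit{density} of $i$ is $\rho_i=\mu_i/c_i$. We write $c_{min}$, $c_{max}$ and $\tau_{max}$ for the extreme costs and the largest capacity. For $A\subseteq\mathcal N$, let $C(A)=\sum_{i\in A}c_i\tau_i$ be the cost of exhausting $A$. We take $c_{min}\le B<C(\mathcal N)$, since otherwise either nothing or everything can be bought.

\subsection{Problem Description}
If worker $i$ is selected $x_i$ times, the revenue is $\sum_i\mu_ix_i$. The aim is to maximize it subject to
\begin{equation} \label{eq:feasible}
\sum_i c_ix_i\le B,\qquad 0\le x_i\le\tau_i\quad(i\in\mathcal N).
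\end{equation}
The optimal fractional solution $\mathbf x^*$ exhausts the workers in decreasing order of density until the budget runs out at one worker, called the \textit{split} worker. As in \cite{Li}, the selection counts $x_i$ of the algorithm are compared with the rounded solution:
\[
\mathsf{Regret}=\sum_i\mu_i\lfloor x_i^*\rfloor-\mathbb E\Big[\sum_i\mu_ix_i\Big].
\]

\section{Algorithm} \label{sec:algo}
CAWS~\cite{Li} cuts $[0,1]^M$ into $d^M$ hypercubes of side $1/d$. Let $Q_i$ be the hypercube containing $\phi_i$. We ignore hypercubes without workers and let $K\le d^M$ be the number of the others. Write $i(t)$ for the worker selected in iteration $t$, and $B(t)$ and $\tau_i(t)$ for the budget and capacities left just before it. After $t$ iterations, hypercube $Q$ has supplied $\lambda_Q(t)$ rewards, with average $\bar r_Q(t)$.

The first $K$ iterations select one random worker from each hypercube.\footnote{These selections are affordable if $B\ge Kc_{max}$, which we assume. Otherwise the baseline earns at most $B/c_{min}<Kc_{max}/c_{min}$, and Theorem~\ref{thm:main} is trivial.} Then, as long as some worker with remaining capacity is affordable, iteration $t$ proceeds as follows.
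\begin{enumerate}
\item Order the workers by decreasing $U_i(t)/c_i$, breaking ties arbitrarily, where
\[
U_i(t)=\bar r_{Q_i}(t-1)+\sqrt{\frac{2\ln t}{\lambda_{Q_i}(t-1)}}.
\]
\item Scan the workers in this order. Assign to worker $i$ the largest integer number $x_i(t)\le\tau_i(t)$ of units, each costing $c_i$, that the unassigned part of $B(t)$ can pay for. We call the result the \textit{plan}.
\item Draw one unit of the plan uniformly at random, select its worker and observe the reward.
\end{enumerate}
Let $T$ be the total number of iterations. We say that worker $j$ is \textit{short} in iteration $t>K$ if $x_j(t)<\tau_j(t)$. In the first $K$ iterations, which have no plan, every worker counts as short.

\section{Analysis} \label{sec:analysis}
The abilities are tied to the contexts by the smoothness assumption of \cite{Li}.
\begin{assumption}[H\"older Condition] \label{ap:holder}
For some $L,\alpha>0$, all workers $i,j$ satisfy $|\mu_i-\mu_j|\le L\|\phi_i-\phi_j\|_2^\alpha$.
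\end{assumption}
A hypercube has diameter $\sqrt M/d$. Hence the abilities of the workers in $Q$ span an interval $I_Q$ of length at most
\[
\Delta=L\big(\sqrt M/d\big)^\alpha .
\]
Let $\mu_Q$ be the mean ability of a randomly chosen worker of $Q$. We use only that $\mu_Q\in I_Q$. Put $\tilde\rho_i=\mu_{Q_i}/c_i$, let $\tilde{\mathbf x}^*$ be the greedy fractional solution for these densities, and define\footnote{In the notation of \cite{Li}, $\delta_{min}=\min_{Q,Q'}|\mu_Q/c_{min}(\mathcal N_Q^-)-\mu_{Q'}/c_{max}(\mathcal N_{Q'}^+)|$, where $\mathcal N_Q^+$ and $\mathcal N_Q^-$ are the workers of $Q$ inside and outside $G$. This is the gap used in the appendix of \cite{Li}. Displays (23) and (24) there misprint $\mathcal N_Q^-$ and $\mathcal N_{Q'}^+$ as $\mathcal N_Q^+$. If $\delta_{min}=0$, the bounds are vacuous. If $G$ or its complement is empty, our proof works with any positive number in place of $\delta_{min}$.}
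\[
G=\{i:\lfloor\tilde x_i^*\rfloor\ge1\},\qquad
\delta_{min}=\min_{j\in G,\ i\notin G}(\tilde\rho_j-\tilde\rho_i).
\]
The set $G$ consists of the workers before the split worker of $\tilde{\mathbf x}^*$, possibly together with that worker. Therefore
\begin{equation} \label{eq:split}
|B-C(G)|\le c_{max}\tau_{max}.
\end{equation}

\subsection{Main Result}
Inequality (\ref{eq:source}) below is Theorem~1 of \cite{Li}. Inequality (\ref{eq:main}) is a sharper form that holds for every granularity.
\begin{theorem} \label{thm:main}
Let $\kappa=c_{max}/c_{min}$ and $H=B/c_{min}$. Under Assumption~\ref{ap:holder}, CAWS with any $d\ge1$ satisfies
\begin{equation} \label{eq:main}
\mathsf{Regret}\le\kappa\left(\tau_{max}+2+\frac{9K}{4}+\frac{27K\ln H}{4c_{min}^2\delta_{min}^2}\right)+\kappa^2\ln H+4\Delta H.
\end{equation}
For $d=\lceil B^{1/(\alpha+M)}\rceil$, it satisfies
\begin{equation} \label{eq:source}
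\mathsf{Regret}\le\kappa\left(\tau_{max}+2^MB^{\frac{M}{\alpha+M}}h+1\right)+\frac{4LM^{\frac\alpha2}B^{\frac{M}{\alpha+M}}}{c_{min}}+1,
\end{equation}
where
\[
h=\left(\frac{8}{c_{min}^2\delta_{min}^2}+\kappa^2\right)\ln H+\frac{\pi^2}{3}+1.
\]
With the other parameters, including $\delta_{min}$, treated as constants, this is $\mathcal O\big(B^{\frac{M}{\alpha+M}}\ln B\big)$.
\end{theorem}

\subsection{Detailed Proof} \label{ssec:proof}
For fixed $d$, dividing the budget and all costs by $c_{min}$ changes neither the run nor either side of (\ref{eq:main}). While proving (\ref{eq:main}), we therefore take $c_{min}=1$. Then $1\le c_i\le\kappa$, $0\le\rho_i\le1$ and $T\le B=H$.

Let $S(A)=\sum_{i\in A}c_ix_i$ be the total payment to a set $A$ of workers. No solution of (\ref{eq:feasible}) pays $A$ more than $\min\{B,C(A)\}$, so we define the \textit{deficit} of $A$ as
\[
D(A)=\min\{B,C(A)\}-S(A).
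\]
With $A_\theta=\{i:\rho_i>\theta\}$, every vector $\mathbf y$ satisfies $\sum_i\mu_iy_i=\int_0^1\sum_{i\in A_\theta}c_iy_i\,\mathrm d\theta$. Applying this to $\lfloor\mathbf x^*\rfloor$ and to $\mathbf x$ gives
\begin{equation} \label{eq:layer}
\mathsf{Regret}\le\mathbb E[R],\qquad\text{where}\quad R=\int_0^1D(A_\theta)\,\mathrm d\theta\le B.
\end{equation}
We say that iteration $t$ \textit{bypasses} $A$ if $i(t)\notin A$ although some worker of $A$ is short.

\begin{lemma} \label{le:deficit}
On every run and for every $A\subseteq\mathcal N$,
\[
D(A)\le\kappa+\sum_{t\ \mathrm{bypasses}\ A}c_{i(t)}.
\]
\end{lemma}
\begin{proof}
Let $s$ be the last iteration in which no worker of $A$ is short, with $s=0$ if there is none. Let $P$ be the payment to $A$ in the first $s$ iterations. Then
\[
\min\{B,C(A)\}\le P+B(s+1).
\]
For $s=0$ the right side is $B$. For $s>0$, the plan of iteration $s$ without the drawn unit costs at most $B(s+1)$, and it contains all the remaining capacity of $A$, which costs $C(A)-P$. Now split $B(s+1)$ into the later payments to $A$, the later payments outside $A$, and the money never spent. The first part is $S(A)-P$. The second is paid in iterations that bypass $A$, by the choice of $s$. The third is less than $\kappa$, because $B<C(\mathcal N)$ and so some worker still has capacity when CAWS stops.
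\end{proof}

Next we set aside a few iterations. At the $u$-th selection in hypercube $Q$, let $W_u$ be the reward minus the ability of the selected worker, with $W_u=0$ if there is no such selection. Put $\eta_{Q,n}=(W_1+\dots+W_n)/n$. Given the history up to and including the choice of that worker, $W_u$ has mean zero and lies in a known interval of length one. For any such martingale difference sequence, the Hoeffding--Azuma inequality \cite[Lemma~A.7]{CBL} states that
\begin{equation} \label{eq:azuma}
\mathbb P(\eta_{Q,n}>z)\le e^{-2nz^2}\quad\text{and}\quad\mathbb P(\eta_{Q,n}<-z)\le e^{-2nz^2}\qquad(n\ge1,\ z\ge0).
\end{equation}
Call an iteration $t\le T$ \textit{exceptional} if $t\le K$, or if $t>K$ and one of the following holds, where $n=\lambda_Q(t-1)$:
\begin{itemize}
\item[(a)] $\eta_{Q,n}<-\sqrt{2\ln t/n}$ for some hypercube $Q$;
\item[(b)] $\eta_{Q,n}>\sqrt{\ln B/(2n)}$ for the selected hypercube $Q=Q_{i(t)}$;
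\item[(c)] some short worker is scanned strictly before $i(t)$.
\end{itemize}
Call the other iterations \textit{regular}, and let $Z$ be the total payment in exceptional iterations.

\begin{lemma} \label{le:exceptional}
$\mathbb E[Z]\le\kappa(9K/4+1)+\kappa^2\ln B$.
\end{lemma}
\begin{proof}
By (\ref{eq:azuma}) and a union bound over $Q$ and $n<t$, the expected number of iterations of type (a) is at most $K\sum_{t\ge2}t\cdot t^{-4}\le K/4$. In (b), each of the at most $KB$ pairs $(Q,n)$ occurs in at most one iteration and satisfies the inequality with probability at most $1/B$. The expected number of type (b) is thus at most $K$. Together with the first $K$ iterations, these two types cost at most $9\kappa K/4$ in expectation.

For (c), suppose the plan of iteration $t$ has $m$ units, at least one of which comes after the first short worker. When the scan leaves that worker, less than $\kappa$ is unassigned. So the later units cost less than $\kappa$ in total, and $B(t)<(m-1)\kappa+\kappa=m\kappa$. Given the past, the expected payment of type (c) in iteration $t$ is therefore at most $\kappa/m\le\min\{\kappa,\kappa^2/B(t)\}$. On every run $B(t)\ge T-t+1$, so these conditional expectations sum to at most $\kappa+\kappa^2\sum_{u=2}^T1/u\le\kappa+\kappa^2\ln B$. Taking expectations completes the proof.
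\end{proof}

The rest of the argument concerns a single run. We apply Lemma~\ref{le:deficit} first to the sets $A_\theta$ and then to $G$.

\begin{theorem} \label{thm:path}
Let $a=\frac92\kappa K\ln B$. On every run,
\begin{align}
R&\le\kappa+Z+(2\Delta+\epsilon)B+a/\epsilon&&\text{for every }\epsilon>0,\label{eq:free}\\
R&\le\kappa+Z+\kappa\tau_{max}+a/(\delta_{min}-2\Delta)^2&&\text{if }\delta_{min}>2\Delta.\label{eq:gap}
\end{align}
\end{theorem}
\begin{proof}
Consider a regular iteration $t$, with selected worker $i=i(t)$, and put
\[
w_t=3\sqrt{\frac{\ln B}{2\lambda_{Q_i}(t-1)}}.
\]
Let $j$ be any short worker. For each $Q$, the number $\bar r_Q(t-1)-\eta_{Q,\lambda_Q(t-1)}$ is an average of abilities in $Q$, so it lies in $I_Q$. Since (a), (c) and (b) fail, and $t\le B$, we get in turn
\[
\frac{\min I_{Q_j}}{c_j}\le\frac{U_j(t)}{c_j}\le\frac{U_i(t)}{c_i}\le\frac{\max I_{Q_i}+w_t}{c_i}.
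\]
The intervals have length at most $\Delta$ and the costs are at least $1$. Hence
\begin{equation} \label{eq:compare}
\rho_j-\rho_i\le2\Delta+w_t\qquad\text{and}\qquad\tilde\rho_j-\tilde\rho_i\le2\Delta+w_t.
\end{equation}
For $z>0$, the inequality $w_t\ge z$ requires $1\le\lambda_{Q_{i(t)}}(t-1)\le9\ln B/(2z^2)$. Each selection increases this counter, so
\begin{equation} \label{eq:count}
\sum_{t\ \mathrm{regular}:\ w_t\ge z}c_{i(t)}\le\frac{a}{z^2}.
\end{equation}

By (\ref{eq:compare}), a regular iteration $t$ can bypass $A_\theta$ only if $\rho_{i(t)}\le\theta<\rho_{i(t)}+2\Delta+w_t$. Integrate Lemma~\ref{le:deficit} over $\theta\in[0,1]$, and then use $w_t\le\epsilon+\int_\epsilon^\infty\mathbb I(w_t\ge z)\,\mathrm dz$ together with (\ref{eq:count}). This gives
\[
R\le\kappa+Z+\sum_{t\ \mathrm{regular}}c_{i(t)}(2\Delta+w_t)\le\kappa+Z+(2\Delta+\epsilon)B+\int_\epsilon^\infty\frac{a}{z^2}\,\mathrm dz,
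\]
which is (\ref{eq:free}).

Now let $\delta_{min}>2\Delta$. As $|\rho_i-\tilde\rho_i|\le\Delta$ for all $i$, every worker in $G$ has a larger density than every worker outside $G$. So for each $\theta$, either $A_\theta\subseteq G$ and $D(A_\theta)\le C(G)-S(G)$, or $A_\theta\supseteq G$ and $D(A_\theta)\le B-S(G)$. By (\ref{eq:split}),
\[
R\le\max\{B,C(G)\}-S(G)\le D(G)+\kappa\tau_{max}.
\]
A regular iteration that bypasses $G$ has $w_t\ge\delta_{min}-2\Delta$ by (\ref{eq:compare}). Lemma~\ref{le:deficit} and (\ref{eq:count}) now give (\ref{eq:gap}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $Y=R-\kappa-Z-\kappa\tau_{max}$, $X=Y-4\Delta B$ and $g=\max\{\delta_{min}-2\Delta,0\}$. We claim that $\delta_{min}^2X\le3a/2$, and may assume $X>0$. Since $Y\le B$, we then have $4\Delta<1$ and $X\le(1-4\Delta)Y$. Inequality (\ref{eq:free}) with $\epsilon=2\Delta$ gives $\Delta X\le a/2$, and (\ref{eq:gap}) gives $g^2Y\le a$. By the Cauchy--Schwarz inequality,
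\[
\delta_{min}^2X\le(2\Delta+g)^2X\le\left(\frac{(2\Delta)^2}{4\Delta}+\frac{g^2}{1-4\Delta}\right)X\le\Delta X+g^2Y\le\frac{3a}{2}.
\]
Thus, on every run,
\[
R\le\kappa(\tau_{max}+1)+Z+4\Delta B+\frac{27\kappa K\ln B}{4\delta_{min}^2}.
\]
With (\ref{eq:layer}) and Lemma~\ref{le:exceptional}, this proves (\ref{eq:main}).

It remains to substitute $d=\lceil B^{1/(\alpha+M)}\rceil$, with $B$ in its original units. Since $K,\kappa\ge1$ and $13/4<\pi^2/3$, inequality (\ref{eq:main}) implies
\[
\mathsf{Regret}+K\le\kappa(\tau_{max}+Kh+1)+4\Delta H.
\]
Our choice of $d$ gives $\Delta H\le LM^{\alpha/2}B^{M/(\alpha+M)}/c_{min}$. If $B\ge1$, it also gives $K\le d^M\le2^MB^{M/(\alpha+M)}$, and (\ref{eq:source}) follows.

In the degenerate case $B<1$ we have $d=K=1$. All workers then share one positive index, so the scan is by increasing cost and assigns nothing after a short worker. For $t\ge2$ and every short $j$, this gives $c_{i(t)}\le c_j$, and hence $\rho_j\le\rho_{i(t)}+\Delta$ in the rescaled units. Integrating Lemma~\ref{le:deficit} yields $\mathsf{Regret}+K\le2\kappa+\Delta H+1$, which again implies (\ref{eq:source}).
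\end{proof}

\subsection{Discussion} \label{ssec:dis}
The proof uses only the feasibility of the baseline, so Theorem~\ref{thm:main} also holds against the fractional optimum $\mathbf x^*$. The pseudo-code in \cite{Li} leaves the initial selections out of the counts $x_i$. This convention adds at most $K$ to the regret, and the last step above shows that (\ref{eq:source}) holds under it as well.

The appendix of \cite{Li} applies the Chernoff--Hoeffding bound to $\bar r_Q$ around $\mu_Q$, conditionally on $T$. That step needs further justification, because $T$ depends on the rewards and because CAWS favors the cheap workers of a hypercube, whose abilities need not average to $\mu_Q$. We use only the unconditional bound (\ref{eq:azuma}), which is centered at the abilities actually sampled. The resulting bias is the term $2\Delta$ in (\ref{eq:compare}). It can exceed $\delta_{min}$, and this is why we need (\ref{eq:free}) in addition to (\ref{eq:gap}).

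The gap $\delta_{min}$ depends on $B$ and $d$, and it can be very small in a large crowd. Inequality (\ref{eq:free}) does not involve it. For fixed $c_{min}$ and $c_{max}$, taking $\epsilon=\sqrt{a/B}$ gives
\[
\mathsf{Regret}=\mathcal O\big(\Delta B+\sqrt{d^MB\ln B}\big).
\]
With $d=\lceil(B/\ln B)^{1/(2\alpha+M)}\rceil$ and fixed $L$, $\alpha$ and $M$, this is $\mathcal O\big(B^{\frac{\alpha+M}{2\alpha+M}}(\ln B)^{\frac{\alpha}{2\alpha+M}}\big)$, uniformly in the gap, the capacities and the number of workers. It is the familiar rate of uniform discretization in continuum-armed bandits (cf.~\cite{Kleinberg}).

\section{Related Work} \label{sec:relwork}
Tran-Thanh et al.~\cite{KUBE} introduced KUBE, which samples from a greedy knapsack solution built on UCB indices. Rangi and Franceschetti~\cite{Rangi} treated workers with bounded capacities, and Li et al.~\cite{Li} added contexts. The model, the algorithm and the statement (\ref{eq:source}) are from \cite{Li}. Our estimate for iterations of type (c) adapts Lemmas~4 and~5 of \cite{KUBE}, which are also adapted in \cite{Li}. We measure payments instead of selections and condition on the past instead of on $T$. The optimism argument and the count (\ref{eq:count}) follow the UCB analysis of Auer et al.~\cite{Auer}.

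The threshold integral (\ref{eq:layer}) is the classical summation by parts behind the optimality of the greedy algorithm on polymatroids~\cite{Edmonds}. Kveton et al.~\cite{Kveton} study optimistic greedy learning on polymatroids, where a whole solution is played in each episode. Lemma~\ref{le:deficit} is close in spirit to the compensated coupling of Vera and Banerjee~\cite{Vera}, which charges regret along each sample path to the actions that disagree with an off-line benchmark.

Gaucher~\cite{Gaucher} analyzes UCB on bins of a covariate space with unit costs and capacities, using the observation that a bin which is never exhausted has competed with every selection. Her algorithm always selects an available bin of largest index, whereas CAWS may select any worker in its plan. The choice of the iteration $s$ in Lemma~\ref{le:deficit} provides a substitute for that observation. What we add to these works is this lemma and its two applications in Theorem~\ref{thm:path}, which replace the regret decomposition, the exchange argument and the stopping-time estimates of \cite{Li}.

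\section{Conclusion and Future Work} \label{sec:conclusion}
The regret bound for CAWS follows from one accounting inequality for the budget and a standard concentration estimate. The resulting proof recovers every constant of the original theorem and improves the leading one. A natural next step is to apply Lemma~\ref{le:deficit} with a separate gap at each threshold. Under a margin condition such as that of \cite{Gaucher}, this might improve on the gap-free rate when $\delta_{min}$ is too small to be useful.

\end{document}
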